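# A Coin-Toss Proof of the Sharp Outcome-Test Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hit rates can bound the fraction of police searches of minority motorists that were caused by race. A recent manuscript gives a sharp lower bound on this fraction, for a binary search outcome and with unrestricted confounding between race and context. It assumes no anti-White bias and, within covariate cells, equal hit rates across races among motorists who would be searched regardless of race. A second bound relaxes both assumptions by specified amounts. I give a short, self-contained proof of both results. Rather than build a population and match it to the data, I keep the data and fill in each missing counterfactual decision with a coin toss. The bounds say exactly when suitable coins exist. One construction replaces the original case analyses, reproduces the whole observed law, and attains every value between the lower bound and one, in all covariate cells at once.

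## 1 Introduction

A sharp bound makes two claims. The assumptions must exclude everything beyond the bound, and some model that satisfies them must reach it while reproducing the data. The second claim usually takes most of the work.

The bounds considered here come from the outcome test for discrimination, which compares how often searches of different racial groups find contraband. In the tradition of Becker (1971), the comparison is meant to reveal whether officers demand less evidence from one group. Average hit rates need not reflect the standard applied at the margin (Ayres, 2002), so later work added equilibrium restrictions (Knowles et al., 2001) or parametric models (Simoiu et al., 2017). Knox et al. (2020) instead used outcomes to bound the share of police actions due to race.

A recent manuscript, henceforth OT, develops this last approach within a nonparametric causal model. Its main result (OT, Proposition 5) is a sharp bound on the probability that a searched minority motorist would have been spared the search if perceived as White. It requires no anti-White bias and equal hit rates among the always-searched. OT's Proposition 6 allows bounded violations of both conditions. Each sharpness proof treats three cases for the lower endpoint and a fourth for the upper one.

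I show that a single construction suffices. The record of a search lacks only one relevant fact: whether the search would also have occurred under the other race. Supplying that fact at random leaves the record unchanged, so agreement with the data is automatic. The device is rejection sampling (von Neumann, 1951), and the bounds are OT's. My contribution is the simpler argument.

Section 2 states the model, Section 3 gives the construction, and Section 4 derives the bounds. Section 5 works through an example, and Section 6 compares the argument with earlier ones. The proofs are in Appendix A and use no outside result.

## 2 Causal Model

I use OT's model. For a traffic stop, let $R=1$ if the motorist is perceived as a minority and $R=0$ if perceived as White. Let $D\in\{0,1\}$ indicate a search and $Y\in\{0,1\}$ the discovery of contraband, with $Y=0$ whenever $D=0$. The context $V$ is unrestricted and includes the measured covariates $X$. With $B$ the officer's belief,

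$$
\begin{gathered}
R\leftarrow f_R(U_R),\qquad V\leftarrow f_V(U_V),\qquad B\leftarrow f_B(R,V,U_B),\\
D\leftarrow f_D(R,B,U_D),\qquad Y\leftarrow f_Y(D,V,U_Y).
\end{gathered}\tag{1}
$$

As in OT, race and context may be confounded, so $U_R$ and $U_V$ may be dependent. The analyst knows the *observed law* of $(X,R,D,Y)$.

Write $D(r)$ for the decision under perceived race $r$, and $Y(1)$ for the outcome if a search is made. The pair $(D(0),D(1))$ defines four principal strata (Frangakis and Rubin, 2002):

| $(D(0),D(1))$ | Stratum |
|---|---|
| $(1,1)$ | always-searched, AS |
| $(0,1)$ | profiled, PF |
| $(1,0)$ | anti-White, AW |
| $(0,0)$ | never-searched, NS |

Assume that in each covariate cell both races are searched with positive probability. For continuous $X$, statements about cells hold almost everywhere. Fix a cell $x$, suppressed when convenient, and let $P_r$ denote probability given $(D=1,R=r,X=x)$. Define $h_r$, $s_r$ and a distribution $a_r$ on $\{0,1\}$ by

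$$
h_r(y)=P_r(Y=y),\qquad s_r=P_r(\mathrm{AS}),\qquad P_r(\mathrm{AS},\,Y=y)=s_r\,a_r(y).\tag{2}
$$

Thus $h_r(1)$ is the observed hit rate. When $s_r>0$, consistency gives $a_r(y)=\Pr(Y(1)=y\mid \mathrm{AS},R=r,X=x)$. When $s_r=0$, any distribution may serve as $a_r$, so restrictions on it are vacuous. OT's upper endpoint relies on the same convention.

A searched minority motorist is in AS or PF, and a searched White motorist is in AS or AW. The target is the probability of necessity (Pearl, 1999),

$$
\theta(x)=P_1(D(0)=0)=P_1(\mathrm{PF})=1-s_1 .
$$

Its *identified set* consists of the values it takes over all models (1) that have the given observed law and satisfy the stated assumptions.

## 3 Each Search Hides One Bit

Always-searched hits cannot outnumber all hits, and always-searched misses cannot outnumber all misses. The observed law says nothing more about $(s_r,a_r)$.

**Proposition 1 (Completing the data)** *Fix an observed law. Numbers $s_0,s_1\in[0,1]$ and distributions $a_0,a_1$ satisfy (2) in some model (1) with that law if and only if*

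$$
s_r\,a_r(y)\le h_r(y)\qquad\text{for all } r,y\in\{0,1\}.\tag{3}
$$

*The model can be chosen so that every unsearched motorist is in NS. If $s_r$ and $a_r$ are measurable functions of $x$ satisfying (3), one model serves for all cells.*

**Proof.** See Appendix A.1. ∎

The construction labels a search of race $r$ and outcome $y$ as always-searched with probability

$$
\frac{s_r\,a_r(y)}{h_r(y)}.\tag{4}
$$

Condition (3) says that this number is at most one.

## 4 Sharp Bounds on the Probability of Necessity

OT's assumptions are the following. OT displays the second without $X$ but applies it within cells, and I state it in that form.

**Assumption 1 (No anti-White bias)** $\Pr(\mathrm{AW})=0$.

**Assumption 2 (No pure inframarginality)** $a_0=a_1$ *in each covariate cell.*

Below, a ratio with a nonpositive denominator is read as $+\infty$.

**Proposition 2 (The main bound; OT, Proposition 5)** *Under Assumptions 1 and 2, the identified set for $\theta(x)$ is $[\underline\theta(x),1]$, where*

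$$
\underline\theta(x)=1-\min_{y\in\{0,1\}}\frac{h_1(y\mid x)}{h_0(y\mid x)}.\tag{5}
$$

**Proof.** See Appendix A.2. ∎

The assumptions require that minority searches, once the profiled ones are discarded, have the same outcome distribution as White searches. This is a rejection-sampling problem, and $1-\underline\theta$ is its largest possible acceptance rate.

**Sensitivity analysis** OT next allows a share of up to $\eta$ of White searches to be anti-White. It also allows the always-searched minority hit rate to fall short of the White one by a proportion of up to $\rho$.

**Proposition 3 (The relaxed bound; OT, Proposition 6)** *Fix $\eta,\rho\in[0,1)$. In place of Assumptions 1 and 2, suppose that in each cell*

$$
P_0(\mathrm{AW})\le\eta\qquad\text{and}\qquad(1-\rho)\,a_0(1)\le a_1(1)\le a_0(1).
$$

*Then the identified set for $\theta(x)$ is $[\underline\theta_{\eta,\rho}(x),1]$, where*

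$$
\underline\theta_{\eta,\rho}(x)=1-\min\left\{1,\ \frac{1-\eta}{1-\rho}\cdot\frac{h_1(1\mid x)}{h_0(1\mid x)-\eta},\ \frac{(1-\eta)\,h_1(0\mid x)}{h_0(0\mid x)-\eta}\right\}.\tag{6}
$$

**Proof.** See Appendix A.3. ∎

The distributions $a_0$ and $a_1$ are no longer determined by the data, so the proof must choose them. One rule works for every branch of the minimum and every point of the interval: place each in turn as close to $h_1$ as the restrictions permit.

Because the coins are tossed stop by stop, nothing is lost by averaging over cells.

**Proposition 4 (Aggregation)** *Under Assumptions 1 and 2, the identified set for $\Pr(D(0)=0\mid D=1,R=1)$ is*

$$
\big[\,\mathbb E\{\underline\theta(X)\mid D=1,R=1\},\ 1\,\big].
$$

*Under the hypotheses of Proposition 3, the same holds with $\underline\theta_{\eta,\rho}$ in place of $\underline\theta$.*

**Proof.** See Appendix A.4. ∎

OT estimates this average in its application and shows in its Appendix C that it is a valid bound. Proposition 4 confirms that it is sharp.

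## 5 Empirical Illustration

In one cell of the Washington State Patrol data reported by OT (Section 6.2), contraband was found in 51 of 109 searches of Hispanic motorists and in 198 of 282 searches of White motorists. I treat these frequencies as population probabilities. Then (5) gives $\underline\theta\approx0.334$.

At this endpoint, (4) labels every Hispanic hit as always-searched, and each Hispanic miss with probability $0.373$. In expectation, 51 hits and about 21.6 misses receive the label. Their hit rate is $70.2\%$, which is the White rate. Multiplying both coin probabilities by a common factor in $(0,1]$ preserves this rate, and $\theta$ rises to one as the factor falls to zero.

With $\eta=0.05$ and $\rho=0$, the nearest-point rule gives $a_0(1)=a_1(1)\approx0.686$, and (6) gives $0.318$. Both bounds agree with the values in OT.

## 6 Discussion

### 6.1 Related Work

The closest work is OT, from which I take the model, the assumptions and both bounds. I also use its observation that $V$ may be taken to list the potential decisions and outcome. OT attributes the hit-rate branch of (5) to Knox et al. (2020, Appendix A.7).

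OT's arguments that the bounds are valid are already short, and mine have the same content. The simplification is in sharpness. OT's Appendices A.4 and A.5 describe eight endpoint configurations, chosen according to which endpoint or branch is to be attained. Their extension to a full model with the observed law is left to the reader. Here there is one explicit model, and no outcome distribution is ever specified for PF or AW. The interior points and the aggregate bound come from the same construction.

A second route passes through mixtures. Expression (5) is the separation distance of Aldous and Diaconis (1987), and an instance of the mixture index of fit of Rudas et al. (1994). Blanchard et al. (2010) show that the largest proportion of one distribution contained in another is the infimum of their likelihood ratio. The short proof in Blanchard et al. (2016) constructs the residual distribution, which here would be $\{h_1-(1-\theta)h_0\}/\theta$.

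To obtain Proposition 2 that way, one sets aside $\theta=0$, checks that the residual is a distribution, mixes the strata back together, and embeds the result in a causal model. The joint law of label and outcome is the same as mine. Drawing the outcome first removes the residual, the exceptional case and the remixing. The mixture result also takes the component distribution as known, so it does not by itself give Proposition 3.

The ingredients of my proof are familiar. Inequality (3) is the basic restriction for contaminated data (Horowitz and Manski, 1995) and underlies trimming bounds (Lee, 2009). Formula (4) is Bayes' rule for a latent mixture label. Zhu et al. (2023) use it, along with rejection sampling, to estimate mixture proportions. Park et al. (2026) use outcome-dependent stratum weights to obtain sharp bounds in a different principal-stratification problem.

### 6.2 Future Work

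The coins may make the constructed context depend on race, which model (1) permits. If that dependence were limited, search rates would also be informative, and (3) would remain necessary but need not be sufficient. Describing the admissible coins under such limits is a natural next question.

## 7 Conclusion

Both of OT's bounds, under their respective assumptions, come from inequality (3). It is necessary because a subset cannot be more probable than the set containing it. It is sufficient because any number between zero and one can be the bias of a coin.

## A Proofs

### A.1 Proof of Proposition 1

**Proof.** Necessity is the inequality $P_r(\mathrm{AS},Y=y)\le P_r(Y=y)$.

For sufficiency, draw $(X,R,D,Y)$ from the observed law. If $D=0$, put $C=0$. If $D=1$, toss a coin $C\in\{0,1\}$ with success probability $s_Ra_R(Y)/h_R(Y)$, evaluated in the cell $X$. The denominator is almost surely positive, and the ratio is at most one by (3). Set

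$$
D(R)=D,\qquad D(1-R)=C,\qquad Y(1)=Y.
$$

Every unsearched motorist is then in NS, and $\mathrm{AS}=\{C=1\}$. Hence

$$
P_r(\mathrm{AS},Y=y)=h_r(y)\cdot\frac{s_ra_r(y)}{h_r(y)}=s_ra_r(y).
$$

If $h_r(y)=0$, the two outer terms still agree, since both vanish by (3). Summing over $y$ gives $P_r(\mathrm{AS})=s_r$.

To write this as a model (1), take $U_R=R$ and $U_V=V=(X,D(0),D(1),Y(1))$, with the other disturbances constant. Let $f_B(r,V)=D(r)$, $f_D(r,b)=\mathbf 1\{b>1/2\}$ and $f_Y(d,V)=d\,Y(1)$. These equations have the stated potential outcomes. They return the sampled $D$ and $Y$, because $Y=0$ whenever $D=0$. ∎

### A.2 Proof of Proposition 2

**Proof.** Assumption 1 gives $s_0=1$, so $a_0=h_0$. Assumption 2 then gives $a_1=h_0$. Conversely, the model that Proposition 1 supplies for these values satisfies both assumptions. Indeed, its unsearched motorists are in NS, its searched White motorists are in AS, and a searched minority motorist cannot be in AW.

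By Proposition 1 with $s_1=1-t$, a number $t\in[0,1]$ is therefore in the identified set if and only if

$$
(1-t)\,h_0(y)\le h_1(y)\qquad(y=0,1),
$$

that is, if and only if $t\ge\underline\theta$. Finally, $\underline\theta\ge0$ because $h_0$ and $h_1$ both sum to one. ∎

### A.3 Proof of Proposition 3

**Proof.** Put $\ell(y)=\{h_0(y)-\eta\}/(1-\eta)$. The restriction on AW is $s_0\ge1-\eta$. Lowering $s_0$ preserves (3), so we may take $s_0=1-\eta$. Then (3) for $r=0$ and outcome $1-y$ reads $a_0(y)\ge\ell(y)$.

By Proposition 1, $t\in[0,1]$ is thus in the identified set if and only if some distributions $a_0,a_1$ satisfy

$$
a_0(y)\ge\ell(y),\qquad a_1(y)\ge(1-\rho)^y a_0(y),\qquad h_1(y)\ge(1-t)\,a_1(y)\tag{7}
$$

for $y=0,1$. The middle condition restates $(1-\rho)a_0(1)\le a_1(1)\le a_0(1)$. Chaining the three inequalities gives

$$
h_1(y)\ge(1-t)(1-\rho)^y\ell(y)\qquad(y=0,1),\tag{8}
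$$

which for $t\in[0,1]$ is equivalent to $t\ge\underline\theta_{\eta,\rho}$.

Conversely, assume (8), and measure distance between distributions by the difference in hit rates. Let $a_0$ be the distribution nearest to $h_1$ that satisfies the first condition in (7). Then let $a_1$ be the distribution nearest to $h_1$ that satisfies the second. Each feasible set is a closed interval of hit rates, and is nonempty because it contains $h_0$ or $a_0$, respectively.

A nearest distribution cannot exceed both its lower limit and $h_1$ at any $y$. Otherwise, moving a little mass from $y$ to $1-y$ would keep it feasible and bring it nearer. Applying this to $a_1$ and then to $a_0$,

$$
a_1(y)\le\max\{(1-\rho)^y a_0(y),\,h_1(y)\}\le\max\{(1-\rho)^y\ell(y),\,h_1(y)\}.
$$

Multiplying by $1-t$ and using (8) gives the third condition in (7). ∎

### A.4 Proof of Proposition 4

**Proof.** The aggregate equals $\mathbb E\{\theta(X)\mid D=1,R=1\}$, so it lies in the stated interval.

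Let $L(x)$ be the relevant lower bound. For $u\in[0,1]$, put $t(x)=(1-u)L(x)+u$. The choices made in A.2 and A.3 are measurable in $x$, since each is an observed distribution or is obtained by clipping an observed hit rate to an interval with measurable endpoints. Proposition 1 therefore gives one admissible model with $\theta(x)=t(x)$ in every cell. As $u$ runs from zero to one, its aggregate covers the interval. ∎

## References

Aldous, D. and P. Diaconis (1987). Strong uniform times and finite random walks. *Advances in Applied Mathematics* 8, 69–97.

Ayres, I. (2002). Outcome tests of racial disparities in police practices. *Justice Research and Policy* 4, 131–142.

Becker, G. S. (1971). *The Economics of Discrimination*, 2nd ed. University of Chicago Press.

Blanchard, G., M. Flaska, G. Handy, S. Pozzi and C. Scott (2016). Classification with asymmetric label noise: Consistency and maximal denoising. *Electronic Journal of Statistics* 10, 2780–2824. arXiv:1303.1208.

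Blanchard, G., G. Lee and C. Scott (2010). Semi-supervised novelty detection. *Journal of Machine Learning Research* 11, 2973–3009.

Frangakis, C. E. and D. B. Rubin (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63, 281–302.

Knowles, J., N. Persico and P. Todd (2001). Racial bias in motor vehicle searches: Theory and evidence. *Journal of Political Economy* 109, 203–229.

Knox, D., W. Lowe and J. Mummolo (2020). Administrative records mask racially biased policing. *American Political Science Review* 114, 619–637.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

OT. Manuscript developing a nonparametric causal framework for the outcome test, with an application to Washington State Patrol searches. The copy available to me gives neither author nor title.

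Park, S., W. Lu and S. Yang (2026). Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585.

Pearl, J. (1999). Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese* 121, 93–149.

Rudas, T., C. C. Clogg and B. G. Lindsay (1994). A new index of fit based on mixture methods for the analysis of contingency tables. *Journal of the Royal Statistical Society, Series B* 56, 623–639.

Simoiu, C., S. Corbett-Davies and S. Goel (2017). The problem of infra-marginality in outcome tests for discrimination. *Annals of Applied Statistics* 11, 1193–1216.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12, 36–38.

Zhu, Y., A. Fjeldsted, D. Holland, G. Landon, A. Lintereur and C. Scott (2023). Mixture proportion estimation beyond irreducibility. *International Conference on Machine Learning*. arXiv:2306.01253.
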